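# Predictive power of principal components in single-index models: a proof by computing an area

Claude

*Autonomous unpublished manuscript*

**Abstract**

Artemiou and Li (2013) found the exact probability that, in a single-index model, the response is more strongly correlated with one principal component than with another. Their theorem assumes rotation invariance of either the index vector or the covariance matrix. This note gives a short, self-contained proof. The event in question says that the direction of the index vector falls in a double wedge on the unit sphere. Under either assumption, Fubini's theorem shows that its probability is the expected area of that wedge. The argument needs neither the distribution of the eigenvectors nor a theorem on Cauchy ratios, and it allows random eigenvalues.

*Key words and phrases.* Principal component regression; Random set; Rotation invariance; Single-index model; Sufficient dimension reduction.

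## 1 Introduction

The principal components of a $p$-dimensional predictor $X$ are computed from its covariance matrix $\Sigma$ without reference to the response $Y$. Nothing therefore forces the leading components to be the useful ones in a given regression; see Jolliffe (1982) for examples and Cook (2007) for the history of this objection. Li (2007) proposed an answer in terms of probability: if the regression is drawn at random, with no preferred orientation, the leading components should be favored.

Let $\lambda_1\ge\cdots\ge\lambda_p$ be the eigenvalues of $\Sigma$, and let $v_1,\ldots,v_p$ be corresponding orthonormal eigenvectors, chosen as measurable functions of $\Sigma$. Regard $\Sigma$ and the index vector $\beta\in\mathbb R^p$ as random, with constants allowed as a special case. Consider the conditional mean model

$$E(Y\mid X,\beta,\Sigma)=E(Y\mid \beta^{\mathsf T}X,\beta,\Sigma), \tag{1}$$

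and write

$$\rho_k=\operatorname{corr}(Y,v_k^{\mathsf T}X\mid\beta,\Sigma).$$

The main theorem of Artemiou and Li (2013, Theorem 1) gives conditions under which, for $i<j$, the event $\rho_i^2>\rho_j^2$ has probability

$$(2/\pi)\arctan[(\lambda_i/\lambda_j)^{1/2}]. \tag{2}$$

The purpose of this note is to prove that theorem more simply, under the same conditions.

Section 2 reviews the earlier arguments and identifies what is borrowed. Section 3 contains the theorem and its entire proof. Sections 4 and 5 derive the companion results for conditional distributions and for permutation invariance. Section 6 compares the new proof with the original.

## 2 Overview of earlier proofs

For linear regression, Artemiou and Li (2009) showed under an exchangeability assumption that the higher-ranking component is favored with probability greater than $1/2$. Ni (2011) obtained the exact value (2) under rotation invariance. He used the theorem of Arnold and Brockett (1992) that the ratio of two coordinates of a spherically symmetric vector with no atom at the origin is standard Cauchy.

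Artemiou and Li (2013) carried this method over to model (1). To apply the Cauchy theorem they must show that $V^{\mathsf T}\beta$ is spherically symmetric, where $V=(v_1,\ldots,v_p)$. This takes three lemmas and a corollary. They transfer invariance from $\Sigma$ to $V$, treat fixed $\Sigma$, treat fixed $\beta$ by means of an auxiliary uniform vector and two independence arguments, and finally let both be random. Later papers extend the theory to Hilbertian predictors (Jones and Artemiou, 2020) and to kernel principal components (Jones, Artemiou, and Li, 2020; Jones and Artemiou, 2021). That line of work also relies on the link between invariance and the Cauchy distribution.

The ingredients of the proof below are classical. The proportionality of $\operatorname{cov}(X,Y)$ and $\Sigma\beta$ goes back to Brillinger (1983) and Li and Duan (1989), and Artemiou and Li (2013) make an equivalent reduction. The uniformity of a planar angle is also the fact behind the Cauchy theorem. The formula expressing the expected measure of a random set as the integral of its coverage probability is due to Robbins (1944). The closest precedent for averaging over directions in this problem is Lemma 3 of Artemiou and Li (2013). The simplification comes from averaging one probability instead of determining the law of $V^{\mathsf T}\beta$.

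## 3 Predictive power under the conditional mean model

The theorem requires one of the following two assumptions, which are Assumptions 2 and 3 of Artemiou and Li (2013).

**Assumption 1** *For every orthogonal matrix $A$, the vectors $A\beta$ and $\beta$ have the same distribution.*

**Assumption 2** *For every orthogonal matrix $A$, the matrices $A\Sigma A^{\mathsf T}$ and $\Sigma$ have the same distribution. The eigenvalues of $\Sigma$ are almost surely distinct and positive.*

Fix $i<j$. It is understood that $\lambda_j>0$ almost surely, since otherwise $\rho_j$ is undefined.

**Theorem 1** *Let model (1) hold, with $\operatorname{var}(X\mid\Sigma)=\Sigma$ and $\operatorname{var}(Y\mid\beta,\Sigma)<\infty$ almost surely. Assume that*

1. *$\beta$ is independent of $(X,\Sigma)$;*
2. *$E(X\mid\beta^{\mathsf T}X,\beta,\Sigma)$ is linear in $\beta^{\mathsf T}X$;*
3. *Assumption 1 or Assumption 2 holds;*
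4. *$\operatorname{cov}(Y,\beta^{\mathsf T}X\mid\beta,\Sigma)\ne0$ almost surely.*

*Then*

$$P(\rho_i^2>\rho_j^2)=(2/\pi)\,E\{\arctan[(\lambda_i/\lambda_j)^{1/2}]\}.$$

*In particular, this probability equals (2) when the eigenvalues are nonrandom.*

The last sentence is the statement of Artemiou and Li, who treat the eigenvalues as constants. The expectation is needed in general because both assumptions permit random eigenvalues; a nonsingular Wishart matrix with identity scale is an example. In condition 2, the coefficients may depend on $(\beta,\Sigma)$ and an intercept is allowed.

Let $\sigma$ be the uniform distribution on the unit sphere $\mathbb S$ of $\mathbb R^p$, that is, the law of $G/\|G\|$ for $G\sim N(0,I_p)$. Recall that it is the only orthogonally invariant distribution on $\mathbb S$. (If $U$ and $U'$ are independent unit vectors with invariant laws, then $t^{\mathsf T}U$ and $t^{\mathsf T}U'$ are both distributed as $\|t\|U^{\mathsf T}U'$, by conditioning on $U'$ and on $U$ respectively. So $U$ and $U'$ have the same characteristic function.)

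**Proof of Theorem 1.** *The event is a wedge.* In this paragraph only, work conditionally on $(\beta,\Sigma)$. By condition 1, $X$ has covariance matrix $\Sigma$. Center $X$, which affects neither the correlations, nor (1), nor conditions 2 and 4. Put $Z=\beta^{\mathsf T}X$. Condition 2 now reads $E(X\mid Z)=aZ$ for some vector $a$. By (1) and the tower property,

$$E(XY)=E[X\,E(Y\mid Z)]=a\,E(ZY),\qquad \Sigma\beta=E(XZ)=a\,E(Z^2).$$

Condition 4 says that $E(ZY)\neq0$, so $\beta$, $E(Z^2)$ and $\operatorname{var}(Y)$ are nonzero. Hence $\operatorname{cov}(X,Y)=c\,\Sigma\beta$ with $c\ne0$, and

$$\rho_k^2=\frac{c^2}{\operatorname{var}(Y)}\,\lambda_k(v_k^{\mathsf T}\beta)^2,\qquad k=i,j. \tag{3}$$

Thus $\rho_i^2>\rho_j^2$ exactly when $\beta/\|\beta\|$ lies in the double wedge

$$W(\Sigma)=\{u\in\mathbb S:\ \lambda_i(v_i^{\mathsf T}u)^2>\lambda_j(v_j^{\mathsf T}u)^2\}.$$

*The area of the wedge.* For fixed $\Sigma$, the pair $(v_i^{\mathsf T}G,v_j^{\mathsf T}G)$ is standard bivariate normal, so its polar angle $\theta$ is uniform on $[0,2\pi)$. Therefore

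$$\sigma(W(\Sigma))=P\big(|\tan\theta|<(\lambda_i/\lambda_j)^{1/2}\big)=(2/\pi)\arctan[(\lambda_i/\lambda_j)^{1/2}]. \tag{4}$$

*The probability is the expected area.* Let $\mu$ be the law of $\beta/\|\beta\|$, and let $h(u)=P(u\in W(\Sigma))$ for $u\in\mathbb S$. Under Assumption 1, $\mu=\sigma$. Under Assumption 2, $h$ is constant. Indeed, for orthogonal $A$, the matrix $A\Sigma A^{\mathsf T}$ has eigenvalues $\lambda_k$ and eigenvectors $\pm Av_k$, so $W(A\Sigma A^{\mathsf T})=AW(\Sigma)$ and

$$h(Au)=P\big(Au\in W(A\Sigma A^{\mathsf T})\big)=h(u).$$

Either fact gives the middle equality in

$$P(\rho_i^2>\rho_j^2)=\int h\,d\mu=\int h\,d\sigma=E\{\sigma(W(\Sigma))\}. \tag{5}$$

The first equality holds because $\beta$ and $\Sigma$ are independent, and the last is Fubini's theorem. Substituting (4) completes the proof. □

When $\lambda=(\lambda_1,\ldots,\lambda_p)$ is random, (2) is also the conditional probability of $\rho_i^2>\rho_j^2$ given $\lambda$. To see this, condition on any event $\{\lambda\in B\}$ of positive probability. This preserves the independence of $\beta$ and $\Sigma$ and whichever invariance is assumed, so (5) holds under each such conditioning.

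For a $q$-dimensional response $\mathbf Y$, relation (1) passes by linearity to every $\alpha^{\mathsf T}\mathbf Y$. This gives Corollary 2 of Artemiou and Li (2013).

**Corollary 1** *Let $\mathbf Y$ satisfy (1), with $\operatorname{var}(X\mid\Sigma)=\Sigma$ and $E(\|\mathbf Y\|^2\mid\beta,\Sigma)<\infty$ almost surely, and let conditions 1–3 hold. Then the conclusion of Theorem 1 holds for every $Y=\alpha^{\mathsf T}\mathbf Y$, $\alpha\in\mathbb R^q$, that satisfies condition 4.*

## 4 Predictive power under the conditional distribution model

Theorem 2 of Artemiou and Li (2013) concerns the conditional independence model

$$\mathbf Y\perp\!\!\!\perp X\mid(\beta^{\mathsf T}X,\beta,\Sigma). \tag{6}$$

It is a special case of Theorem 1.

**Theorem 2** *Let (6) and conditions 1–3 hold, with $\operatorname{var}(X\mid\Sigma)=\Sigma$. Let $f:\mathbb R^q\to\mathbb R$ be measurable. If $Y=f(\mathbf Y)$ satisfies condition 4 and $\operatorname{var}(Y\mid\beta,\Sigma)<\infty$ almost surely, then the conclusion of Theorem 1 holds for $Y$.*

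**Proof.** By (6), $f(\mathbf Y)$ has the same conditional law given $(X,\beta,\Sigma)$ as given $(\beta^{\mathsf T}X,\beta,\Sigma)$. Hence it satisfies (1), and Theorem 1 applies. □

## 5 The weaker result under permutation invariance

Identity (3) uses no invariance, so it remains available under the following condition, which is Assumption 4 of Artemiou and Li (2013).

**Assumption 3** *The eigenvalues of $\Sigma$ are nonrandom, distinct and positive, and the eigenvectors $v_1,\ldots,v_p$ are exchangeable for some choice of their signs.*

**Theorem 3** *In Theorem 1, Corollary 1 or Theorem 2, replace condition 3 by Assumption 3. Put $S=(v_i^{\mathsf T}\beta)^2$ and $T=(v_j^{\mathsf T}\beta)^2$. Then*

$$P(\rho_i^2>\rho_j^2)=\tfrac12P(S+T>0)+\tfrac12P\big(T>0,\ \lambda_j/\lambda_i<S/T<\lambda_i/\lambda_j\big).$$

**Proof.** By (3), the left side is $P(\lambda_iS>\lambda_jT)$. The pair $(v_iv_i^{\mathsf T},v_jv_j^{\mathsf T})$ is exchangeable and independent of $\beta$, so the event $\{\lambda_iT>\lambda_jS\}$ has the same probability. Since $\lambda_i>\lambda_j>0$, the union of these two events is $\{S+T>0\}$, and their intersection is the last event in the display. Now apply inclusion–exclusion. □

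When $S+T>0$ almost surely, this yields Theorems 3 and 4 of Artemiou and Li (2013). That proviso is implicit in their use of the ratio $S/T$, and it cannot be dropped. For example, if $p=3$, $V$ is a uniformly chosen permutation matrix and $\beta=(1,0,0)^{\mathsf T}$, then the probability is $1/3$.

## 6 Discussion

The saving lies mainly in (5), where the two invariance assumptions justify the same equality: one makes the measure uniform, and the other makes the integrand constant. This observation removes the need for Lemmas 1–3 and Corollary 1 of Artemiou and Li (2013). Their conclusions about the laws of $V$ and $V^{\mathsf T}\beta$ are neither assumed nor reproved here. The theorem of Arnold and Brockett is not needed either, because the only explicit probability calculation, (4), concerns a fixed wedge and a normal vector. I know of no simpler complete proof, although my line-by-line comparison is with Artemiou and Li (2013) only.

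Working with the wedge also avoids a difficulty with signs. Lemma 1 of that paper asserts that $AV$ and $V$ have the same law for every orthogonal $A$, and its proof treats $V$ as a function $\varphi(\Sigma)$. With $\Lambda=\operatorname{diag}(\lambda_1,\ldots,\lambda_p)$ fixed, however, the set $\{M:\varphi(M\Lambda M^{\mathsf T})=M\}$ always contains $V$ and never contains $-V$. The lemma therefore requires an additional randomization of the signs of the eigenvectors. The set $W(\Sigma)$ does not depend on those signs, so no such step arises here.
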